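# The price of interaction in regression on McKean–Vlasov particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note we determine how accurately a conditional expectation of a McKean–Vlasov diffusion in $\mathbb R^d$ can be recovered from $N$ interacting particles. The coefficients and the payoff are bounded and Lipschitz, and the initial law has compact support. Suppose that the target has integer smoothness $\alpha$ and lies almost everywhere in the span of $K\ge2$ well-conditioned basis functions, whose squared Lipschitz constants sum to at most $\ell^2$, where $\ell^2\gtrsim K^{1+2/d}$. In the worst case over such bases, the minimax squared error is of order $\min\{\ell^2/N,\,N^{-2\alpha/(2\alpha+d)}\}$, whereas independent paths give $K/N$. Hence a factor $K$ can be removed from the bound of Belomestny and Schoenmakers, but no estimator removes the Lipschitz constants. For additive noise of variance $\sigma^2\le1/\log N$ and $d\ge3$, we show that the bound for independent paths holds uniformly over models and bases exactly when $\sigma^2\gtrsim(\log N)/N$. An application to optimal stopping with two dates is given.

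## 1 Introduction

The coefficients of a McKean–Vlasov equation depend on the law of its solution. Independent paths are therefore usually unavailable, and regression Monte Carlo methods are run on interacting particles instead. We ask how much accuracy is lost in this way.

Let $W$ be a $d$-dimensional Brownian motion and consider, on $[0,T]$,

$$
dX_s=\int a(X_s,y)\,\mu_s(dy)\,ds+\int b(X_s,y)\,\mu_s(dy)\,dW_s,\qquad \mu_s=\operatorname{Law}(X_s),\tag{1}
$$

with $a:\mathbb R^{2d}\to\mathbb R^d$ and $b:\mathbb R^{2d}\to\mathbb R^{d\times d}$. The associated particle system is

$$
dX^{i,N}_s=\frac1N\sum_{j=1}^Na(X^{i,N}_s,X^{j,N}_s)\,ds+\frac1N\sum_{j=1}^Nb(X^{i,N}_s,X^{j,N}_s)\,dW^i_s,\qquad X_0^{i,N}=\xi^i,\tag{2}
$$

where the $\xi^i\sim\mu_0$ and the Brownian motions $W^i$ are all independent. Let $X^i$ be the solution of (1) driven by $(\xi^i,W^i)$. For bounded Lipschitz kernels, the classical coupling estimate [2, 14] gives

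$$
\mathsf E\,\Delta_i^q\le C_qN^{-q/2},\qquad \Delta_i:=\sup_{s\le T}|X^{i,N}_s-X^i_s|,\quad q\ge2.\tag{3}
$$

Here $C_q$ depends only on $q,d,T$ and the bounds and Lipschitz constants of the kernels.

Fix $0<t<T$ and a payoff $f$ with $|f|\le1$. The function to be estimated is

$$
w(x)=\mathsf E[f(X_T)\mid X_t=x],
$$

and errors are measured in the norm $\|\cdot\|$ of $L^2(\mu_t)$. For $H_K=\operatorname{span}\{\psi_1,\dots,\psi_K\}$ put

$$
\widetilde w_N\in\operatorname*{arg\,min}_{h\in H_K}\sum_{i=1}^N\big(f(X_T^{i,N})-h(X_t^{i,N})\big)^2,\qquad \delta=\inf_{h\in H_K}\|h-w\|,
$$

and let $T_1$ denote truncation to $[-1,1]$.

For the minimum-norm least-squares estimate $w_N$ computed from independent paths, Mourtada, Vaškevičius and Zhivotovskiy [13, Theorem 1] sharpened [11, Theorem 11.3] to

$$
\mathsf E\|T_1w_N-w\|^2\le\frac{8K}{N+1}+\delta^2.\tag{4}
$$

This requires nothing of the basis. For particles, Belomestny and Schoenmakers ([4, Theorem 2], [5, Theorem 4]) consider well-conditioned bases with Lipschitz constants $L_k$. For uniformly bounded bases their result reads, up to an exponentially small term,

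$$
\mathsf E\|T_1\widetilde w_N-w\|^2\lesssim\frac KN\Big(\sum_{k=1}^KL_k^2+\log N\Big)+\delta^2.\tag{5}
$$

The constants $L_k$ enter through (3), so they might be an artefact of the proof. Indeed, for a fixed elliptic diffusion coefficient that does not depend on the law, a change of measure gives concentration inequalities of the same form as for independent samples. See Della Maestra and Hoffmann [8], who build on Lacker [12], and the application to least squares in [3]. Where this tool is unavailable, derivatives of the basis appear again, as in the recent work [1] on fractional noise. The lower bounds in [3, 8] concern the density, the drift or the interaction, and those in [7] concern adversarially perturbed data. We know of no earlier lower bound that separates (2) from independent sampling in the present problem.

We prove such a separation and find its size. Theorems 2 and 3 show that $N^{-1}\sum_kL_k^2$ is the correct stochastic error, up to the point where it is better to ignore the basis. Theorem 5 finds the level of additive noise at which the loss disappears.

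**Remark 1.** As in [4], the system (2) is assumed to be simulated exactly. Our lower bounds are minimax bounds: an estimator may use the basis, the class of models and the simulated data, but is not told which model generated the data. The least favourable models and bases depend on $N$. We make no claim about the asymptotics of a single fixed model.

## 2 Optimal rates for regression on particle systems

A *model* is a quadruple $(a,b,\mu_0,f)$. Fix $A\ge1$ and an integer $\alpha\ge1$. We use the following assumptions.

**(A1)** The kernels $a,b$ are bounded by $A$, the functions $a,b,f$ are $A$-Lipschitz, $|f|\le1$, and $\mu_0$ is supported in $\{|x|\le A\}$.

**(A2)** Each $\psi_k$ is $L_k$-Lipschitz, $1+\sum_{k\le K}L_k^2\le\ell^2$, and the eigenvalues of $\Sigma_K=(\int\psi_k\psi_l\,d\mu_t)_{k,l\le K}$ lie in $[A^{-1},A]$.

**(A3)** The function $w$ has a version whose derivatives of orders $0,\dots,\alpha-1$ are bounded by $A$ and $A$-Lipschitz.

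Under (A1) we have $\mathsf P(|X_t|>x)\le Ce^{-cx^2}$, and $w$ has a Lipschitz version. So for $\alpha=1$, (A3) follows from (A1) with a larger constant. Throughout, $N\ge3$, and $c,C$ are positive constants that depend only on $A,\alpha,d,t,T$ and may change from line to line.

An *estimator* is any measurable function $\widehat w$ of $x$ and of the data

$$
\Big((X^{i,N}_s)_{s\le t},\ X_T^{i,N},\ f(X_T^{i,N})\Big)_{i\le N}.\tag{6}
$$

It need not belong to $H_K$. For a basis $\psi=(\psi_1,\dots,\psi_K)^\top$, let $\mathcal M(\psi)$ be the set of models for which (A1)–(A3) hold and $\delta=0$. With $\sup\emptyset=0$, define

$$
\mathcal R_N(K,\ell)=\sup_\psi\ \inf_{\widehat w}\ \sup_{\mathcal M(\psi)}\ \mathsf E\|\widehat w-w\|^2.
$$

**Theorem 2.** *Let $A\ge A_0(d,\alpha,t,T)$. For all $N\ge C$, $K\ge2$ and $\ell^2\ge CK^{1+2/d}$,*

$$
c\min\Big\{\frac{\ell^2}N,\ N^{-\frac{2\alpha}{2\alpha+d}}\Big\}\ \le\ \mathcal R_N(K,\ell)\ \le\ C\min\Big\{\frac{\ell^2}N,\ N^{-\frac{2\alpha}{2\alpha+d}}\Big\}.\tag{7}
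$$

*The lower bound already holds for a smooth, uniformly bounded basis and a finite family of models that share $b,\mu_0,f$, and in which $\mu_t$ has a density bounded by $C$.*

For example, take $K=2$ and $\ell^2=N^{d/(2\alpha+d)}$. By (4), independent paths give an error of order $1/N$. With particles, knowing that $w$ lies in a given two-dimensional subspace of $L^2(\mu_t)$ does not improve the worst-case order $N^{-2\alpha/(2\alpha+d)}$.

The upper bound in (7) comes from the next result, which allows $\delta>0$.

**Theorem 3.** *(i) Under (A1) and (A2) with $\ell^2\le N/\log^3N$,*

$$
\mathsf E\|T_1\widetilde w_N-w\|^2\le C\Big(\frac{\ell^2}N+\delta^2\Big).
$$

*(ii) Under (A1) and (A3), the piecewise polynomial estimator of Section 5.2 satisfies*

$$
\mathsf E\|\widehat w-w\|^2\le CN^{-2\alpha/(2\alpha+d)}.
$$

**Remark 4.** (a) Up to the constant, the restriction on $\ell$ in Theorem 2 is forced by (A1) and (A2). Indeed, $X_t$ can be quantized with at most $K/2$ cells and mean squared error $CK^{-2/d}$ [10, Section 6]. Orthonormalize the basis and project it onto the functions that are constant on these cells. Bessel's inequality gives $K\le K/2+C\ell^2K^{-2/d}$.

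(b) The sum $\sum_kL_k^2$ cannot be replaced by $\max_kL_k^2$. Prescribe any numbers $\bar L_k\ge CK^{1/2+1/d}$ and put $\ell^2=\sum_k\bar L_k^2$. Multiply the basis of Section 5.1 by an orthogonal matrix with second column $(\bar L_k/\ell)_k$. The span and the spectrum of $\Sigma_K$ do not change, and by (14) below the $k$-th new function is $\bar L_k$-Lipschitz.

### 2.1 The threshold for small additive noise

We now take $b\equiv\sigma I$ and drop (A2) and (A3).

**Theorem 5.** *(i) Let $0<\sigma^2\le1/\log N$ and assume (A1). For every $K$-dimensional space $H_K$ of Borel functions, $K\ge1$, and every measurable choice of $\widetilde w_N$,*

$$
\mathsf E\|T_1\widetilde w_N-w\|^2\le C\,N^{\frac{C}{1+N\sigma^2}}\Big(\frac KN+\delta^2\Big).\tag{8}
$$

*(ii) Let $d\ge3$, $A\ge A_0$, $N\ge C$, $0<\sigma^2\le(\log N)/N$ and $a(x,y)=(\sin y_2,0,\dots,0)^\top$. There are a two-dimensional space of piecewise constant functions and finitely many pairs $(\mu_0,f)$, each satisfying (A1) and $\delta^2\le1/N$, such that every estimator has*

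$$
\mathsf E\|\widehat w-w\|^2\ge c\,N^{\frac{c}{1+N\sigma^2}}\,\frac1N\tag{9}
$$

*for at least one pair. This remains true if the paths on all of $[0,T]$ are added to the data.*

Thus, for $d\ge3$ and a sequence $0<\sigma_N^2\le1/\log N$, the bound $C(K/N+\delta^2)$ holds uniformly over models and spaces if and only if

$$
\liminf_{N\to\infty}\frac{N\sigma_N^2}{\log N}>0.
$$

Below this threshold no estimator attains it, even for one known analytic kernel. If $N\sigma_N^2$ stays bounded, the loss is a power of $N$.

## 3 Application to optimal stopping

Consider the problem of stopping (1) at one of the dates $t,T$, with reward $f$ at both. A learned rule is a set $\widehat S$, computed from the data (6), on which one stops at time $t$. Its regret on a new path of (1) is

$$
\operatorname{Reg}(\widehat S)=\int\Big(\max(f,w)-f\,1_{\widehat S}-w\,1_{\widehat S^c}\Big)\,d\mu_t.
$$

**Corollary 6.** *Under the conditions of Theorem 2,*

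$$
\sup_\psi\ \inf_{\widehat S}\ \sup_{\mathcal M(\psi)}\ \mathsf E\operatorname{Reg}(\widehat S)\ \asymp\ \min\Big\{\frac{\ell}{\sqrt N},\ N^{-\frac{\alpha}{2\alpha+d}}\Big\}.
$$

*With independent paths, the corresponding quantity is at most $\sqrt{8K/N}$.*

*Proof.* The rule $\widehat S=\{f\ge\widehat w\}$ errs only where $|w-f|\le|\widehat w-w|$. Its regret is therefore at most $\|\widehat w-w\|$, and the upper bounds follow from (7) and (4).

For the lower bound we use the family and notation of Section 5.1. There $w-f=\pm\rho$ on the test part of $\mu_t$, and $w=f=0$ on the rest. Given $\widehat S$, put $\widehat w=f+\rho\chi(x_1)(1_{\widehat S^c}-1_{\widehat S})$. Then $\|\widehat w-w\|^2=4\rho\operatorname{Reg}(\widehat S)$. The largest risk over the family is at least $c\rho^2$, so the largest expected regret is at least $c\rho$. ∎

## 4 Adding one particle to the system

For Theorem 5(i) we need a change of measure that remains useful for very small $\sigma$. Comparing (2) with $N$ independent paths, as in [8, 12], leads to a log-likelihood ratio with quadratic variation of order $\sigma^{-2}$. We instead couple one independent path into the system, which reduces this to $(N\sigma^2)^{-1}$.

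Let $Y^0,\dots,Y^N$ be the coordinates on $C([0,T],\mathbb R^d)^{N+1}$. Under $\mathsf P$, the paths $Y^1,\dots,Y^N$ form the system (2), and $Y^0$ is an independent solution of (1). Under $\mathsf Q$, all the paths together form the system with $N+1$ particles, so $\mathsf Q$ is exchangeable. Since $\sigma>0$, the variables $W^i$, $X^i$ and $\Delta_i$ are functionals of the paths under $\mathsf P$.

**Proposition 7.** *Under the assumptions of Theorem 5(i), there are a random variable $\Gamma\ge1$ and an event $B$, both invariant under permutations of $Y^0,\dots,Y^N$, with the following properties.*

*(a) $\mathsf P(B^c)\le CN^{-4}$. On $B$ we have $\Gamma\le C\log N$ and $N\max_{1\le i\le N}\Delta_i^2\le C\Gamma$.*

*(b) $\mathsf E_{\mathsf P}[e^{c\Gamma}1_B\mid Y^0]\le C$.*

*(c) Let $0<\gamma\le1$ and suppose that $\lambda:=\gamma N\sigma^2/C\ge1$. Every bounded $U\ge0$ that vanishes outside $B$ satisfies*

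$$
\mathsf E_{\mathsf P}U\le N^{4/\lambda}\,\mathsf E_{\mathsf Q}[e^{\gamma\Gamma}U]+2N^{-4}\sup U,\tag{10}
$$

*and the same holds with $\mathsf P$ and $\mathsf Q$ interchanged.*

*Proof.* Since $\sigma^2\le1/\log N$, there is a constant $R$ such that all $N+1$ paths stay in $\{|x|\le R\}$, except with $\mathsf P$-probability $CN^{-4}$. Write $\bar a_s(x)=\int a(x,y)\mu_s(dy)$ and

$$
F_s=\sup_{|x|\le R}\Big|\frac1N\sum_{j=1}^Na(x,Y_s^j)-\bar a_s(x)\Big|,\qquad \Gamma'=1+N\int_0^TF_s^2\,ds.
$$

Define $\Gamma$ like $\Gamma'$, but with the average taken over $j=0,\dots,N$. The two averages differ by at most $2A/(N+1)$, so $c\Gamma'\le\Gamma\le C\Gamma'$. Define $G_s$ like $F_s$, with the independent $X^j$ in place of the $Y^j$.

Let $B'$ be the event that $Y^1,\dots,Y^N$ stay in the ball, and put $u_s=\max_{i\ge1}|Y_s^i-X_s^i|$. On $B'$,

$$
u_s\le\int_0^s(F_v+Au_v)\,dv,\qquad F_s\le G_s+Au_s.
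$$

By Gronwall's lemma, $N\sup_su_s^2\le C\Gamma'$ and $\Gamma'\le1+CN\int_0^TG_s^2\,ds$ on $B'$.

The class $\{a(x,\cdot):|x|\le R\}$ is uniformly bounded and Lipschitz in a parameter ranging over a fixed ball. Dudley's entropy bound gives $\mathsf EG_s\le CN^{-1/2}$, and the bounded differences inequality then gives $\mathsf Ee^{cNG_s^2}\le C$ (see [6] for both). Jensen's inequality in $s$ yields

$$
\mathsf E_{\mathsf P}[e^{c\Gamma'}1_{B'}]\le C.
$$

Let $B$ be the event that all $N+1$ paths stay in the ball and $\Gamma\le C\log N$, with $C$ large. Then (a) follows by Markov's inequality. Part (b) follows because $(\Gamma',B')$ is independent of $Y^0$ under $\mathsf P$.

For (c), let $L=\log(d\mathsf Q/d\mathsf P)$. By Girsanov's theorem,

$$
L=M-V/2=M'+V/2,
$$

where $M$ and $M'$ are terminal values of continuous martingales starting at zero, under $\mathsf P$ and $\mathsf Q$ respectively. Their common quadratic variation $V$ is $\sigma^{-2}$ times the integrated sum of the squared differences of the drifts. For each $i\ge1$ the drifts differ by at most $2A/(N+1)$. For $i=0$ the integrated squared difference is at most $\Gamma/N$ on $B$. Hence $V\le C\Gamma/(N\sigma^2)$, that is, $\lambda V\le\gamma\Gamma$, on $B$.

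The exponential martingale inequality gives

$$
\mathsf P\big(\lambda|M|>\lambda^2V/2+4\log N\big)\le2N^{-4},
$$

and likewise for $M'$ under $\mathsf Q$. Since $\lambda\ge1$, under either measure $|L|\le\lambda V+4\lambda^{-1}\log N$ except with probability $2N^{-4}$. On $B$ this implies $e^{|L|}\le N^{4/\lambda}e^{\gamma\Gamma}$, which proves (c). ∎

## 5 Proofs

We write $\mathrm e_1,\mathrm e_2$ for the first two unit vectors. The *affinity* of two probability measures is $\int\min(dP,dP')$.

Both lower bounds use the following notation. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. For $1/r\in\mathbb N$, divide $[-\frac12,\frac12]^d$ into $J=r^{-d}$ cubes of side $r$, with centres $z_j$. Put

$$
E_j=\{x:|x-z_j|_\infty\le r/8\},\qquad g_\omega(x)=\sum_{j=1}^J\omega_j\,\varphi\Big(\frac{x-z_j}r\Big),\quad\omega\in\{\pm1\}^J.
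$$

### 5.1 Proof of Theorem 2

The upper bound follows from Theorem 3(i) if $\ell^2\le N^{d/(2\alpha+d)}$, and from Theorem 3(ii) otherwise.

For the lower bound we place mass on thin strips. With probability bounded away from zero, the fluctuation of the mean field moves the particles off these strips. They then miss a drift that acts only near the strips and that determines the regression coefficients.

Replacing $(a,b)$ by $(\lambda a,\sqrt\lambda\,b)$ rescales time, so we may assume $t\ge4$ and $T-t\ge4$. The constants in this construction do not depend on $A$, and $N$ is taken large.

**Step 1. The models.** For a small constant $c_0>0$, set

$$
\eta=N^{-1/2},\qquad r=1/\lceil N^{1/(2\alpha+d)}\rceil,\qquad\rho=c_0\min\{\ell\eta,\,r^\alpha\}.
$$

Since $\eta/r\to0$, we may assume

$$
11\eta+2\rho\le r/8.\tag{11}
$$

Fix smooth functions on $\mathbb R$ as follows.

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.
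- $u$ vanishes on $[-2,2]$, and $u(x)=\operatorname{sgn}x$ for $|x|\ge3$.
- $p\ge0$ is supported in $[0,1]$, and $\int p=2$.
- $\zeta$ is $16$-periodic, equals $1$ on $[-3,3]$, and vanishes on $[4,12]$.
- $S$ is $16$-periodic and equals $k$ on $[k-\frac12,k+\frac12]$ for $k=-2,0,2$.

Let $\nu_j$ be the uniform law on $\{x\in E_j:x_1/\eta\in16\mathbb Z+[-\frac12,\frac12]\}$, a set of volume at least $cr^d$. Let $\pi_\pm$ be the uniform law on $\{\pm x_1\in[3,4]\}\times[0,1]^{d-1}$. Put

$$
\mu_0=\frac1{2J}\sum_{j=1}^J\nu_j+\frac14(\pi_++\pi_-),\qquad f(x)=\chi(x_1)\,T_1(x_1).
$$

We call paths started from some $\nu_j$ *test paths*, and the others *clocks*.

Let $(s_1,s_2,s_3,s_4)=(0,2,t,t+2)$ and $p_k(y)=p(|y_1|-4-s_k)$. For $\omega\in\{\pm1\}^J$ and $\theta=\pm1$ define

$$
\begin{aligned}
a(x,y)&=u(x_1)\,\mathrm e_1+\chi(x_1)\Big[\operatorname{sgn}(y_1)p_1(y)+\eta\,\zeta\Big(\frac{x_1}\eta\Big)\big(g_\omega(x)+\theta\big)p_2(y)+\rho\,g_\omega(x)p_3(y)\Big]\mathrm e_1,\\
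b(x,y)&=(1-x_1^2)_+\,p_4(y)\,\mathrm e_1\mathrm e_1^\top.
\end{aligned}
$$

Since $\eta,\rho\le r$, (A1) holds with a fixed constant. Only $a$ depends on $(\omega,\theta)$.

**Step 2. The limit equation.** In both (1) and (2), a clock moves outward at unit speed. Along its path, $p_k$ vanishes outside the time interval $[s_k,s_k+2]$, which we call phase $k$, and has time integral $2$. All $p_k$ vanish on $\{|y_1|\le2\}$, so test paths exert no influence. By uniqueness, the solution can be read off phase by phase.

In (1), the clocks have total mass $1/2$. A test path started from $\nu_j$ behaves as follows.

1. In phase 1 it stays at rest, because the two groups of clocks cancel.
2. In phase 2 it moves by $(\omega_j+\theta)\eta\,\mathrm e_1$. Along the way $\zeta=1$ and, by (11), $g_\omega=\omega_j$.
3. In phase 3 it moves by $\rho\,\omega_j\mathrm e_1$.
4. In phase 4 its first coordinate follows a deterministic time change of the bounded martingale

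$$
dY=(1-Y^2)\,dW,\qquad |Y|<1.\tag{12}
$$

Thus the test part of $\mu_t$ consists of the measures $\nu_j/(2J)$, shifted by $(\omega_j+\theta)\eta\,\mathrm e_1$. In particular, $\mu_t$ has a bounded density. Since $f(x)=x_1$ for $|x_1|\le1$ and $f=0$ on the clocks,

$$
w(x)=\chi(x_1)x_1+\rho\,g_\omega(x)\qquad\mu_t\text{-a.e.}\tag{13}
$$

As $\rho\le r^\alpha$, (A3) holds with a fixed constant.

**Step 3. The basis.** Put

$$
\psi_1(x)=\chi(x_1),\qquad\psi_2(x)=\chi(x_1)\big(x_1+\rho\,S(x_1/\eta)\big).
$$

On the $j$-th test component of $\mu_t$ we have $S(x_1/\eta)=\omega_j+\theta$. By (13),

$$
w=\psi_2-\theta\rho\,\psi_1\qquad\mu_t\text{-a.e.},
$$

so $\delta=0$.

For $3\le k\le K$, put $\psi_k(x)=\chi(x_1-t-3)\,\phi_k(x-(t+3)\mathrm e_1)$. Here the $\phi_k$ are distinct members of the orthonormal tensor cosine basis of $L^2([0,1]^d)$, with all frequencies at most $K^{1/d}$.

The matrix $\Sigma_K$ is block diagonal. The block for $k\ge3$ is $I/4$. The block for $k=1,2$ tends to $\operatorname{diag}(\frac12,\frac1{24})$ as $N\to\infty$, uniformly in the parameters. Moreover, if $c_0$ is small and $\ell^2\ge CK^{1+2/d}$ with $C$ large, then

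$$
L_2\le C'(1+\rho/\eta)\le\ell/2,\qquad1+\sum_{k\ne2}L_k^2\le C'K^{1+2/d}\le\ell^2/2,\tag{14}
$$

with a constant $C'$ independent of these two choices. Hence (A2) holds, and all our models belong to $\mathcal M(\psi)$ once $A\ge A_0$.

**Step 4. The particle system.** Let $n_\pm$ be the numbers of clocks of the two kinds, and $n_j$ the number of particles started from $\nu_j$. Put

$$
D=\frac{2(n_+-n_-)}N,\qquad\tau=\frac{2(n_++n_-)}N\le2,\qquad\mathcal G=\{5\eta\le D\le11\eta,\ \tau\ge\tfrac12\}.
$$

The event $\mathcal G$ depends only on $\xi=(\xi^1,\dots,\xi^N)$, whose law is the same in all the models. Since $D/\eta$ converges in law to $\mathcal N(0,2)$ and $\tau\to1$ in probability, $\mathsf P(\mathcal G)\ge c_1$ for an absolute constant $c_1>0$.

Fix $\xi\in\mathcal G$. In phase 1 every test particle moves by $D\mathrm e_1$, after which $x_1/\eta\in16\mathbb Z+[\frac92,\frac{23}2]$. There $\zeta=0$, so the particle stays at rest in phase 2. Consequently the paths on $[0,t]$ do not depend on $(\omega,\theta)$.

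In phase 3, by (11), a particle from $\nu_j$ moves by $\tau\rho\,\omega_j\mathrm e_1$ and stays in $[-\frac12,\frac12]^d$. In phase 4 the test particles follow independent copies of (12), run for the time

$$
v=\int_{t+2}^{t+4}\Big(\frac1N\sum_ip_4(X_s^{i,N})\Big)^2ds.
$$

This time depends only on $\xi$, and $\frac18\le\tau^2/2\le v\le C$.

Hence, given $\xi\in\mathcal G$, the law of the data does not depend on $\theta$. By Lemma 9, flipping $\omega_j$ changes this law by at most $Cn_j\rho^2$ in relative entropy. Consider two models whose vectors $\omega$ differ only at $j$, with arbitrary values of $\theta$. By Pinsker's inequality, the laws of their data have affinity at least

$$
\mathsf E\big[1_{\mathcal G}(1-C\rho\sqrt{n_j})\big]\ge c_1-C\rho\sqrt{N/J}\ge c_1-Cc_0\ge c_1/2.
$$

Here we used $\rho^2N/J\le c_0^2Nr^{2\alpha+d}\le c_0^2$ and took $c_0$ small.

**Step 5. Conclusion.** If $\omega_j=-\theta$, the $j$-th test component of $\mu_t$ is the unshifted measure $\nu_j/(2J)$, and on it $w(x)=x_1-\theta\rho$. So the models with $(\omega_j,\theta)=(-1,1)$ and $(\omega_j,\theta)=(1,-1)$ share this component, while their functions $w$ differ on it by $2\rho$. By Step 4 and Lemma 8, every estimator has risk at least $c\rho^2$ in one of the models. This is the lower bound in (7). ∎

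### 5.2 Proof of Theorem 3

Let $\mathcal F_t=\sigma(\xi^i,W_s^i:s\le t,\ i\le N)$ and

$$
\varepsilon_i=f(X_T^i)-w(X_t^i).
$$

Given $\mathcal F_t$, the $\varepsilon_i$ are independent and centred, with variance at most $1$. Therefore every $\mathcal F_t$-measurable orthogonal projection $\Pi$ of rank at most $k$ satisfies

$$
\mathsf E|\Pi\varepsilon|^2\le k.\tag{15}
$$

**Part (i).** Replace $\psi$ by $\Sigma_K^{-1/2}\psi$. The basis is then orthonormal, and $|\psi(x)-\psi(y)|\le C\ell|x-y|$. By Bessel's inequality $|\mathsf E\psi(X_t)|\le1$. Hence

$$
|\psi(x)|\le C\ell(1+|x|),\qquad K=\mathsf E|\psi(X_t)|^2\le C\ell^2.
$$

Let $Z$ and $\widetilde Z$ be the matrices with rows $N^{-1/2}\psi(X_t^i)^\top$ and $N^{-1/2}\psi(X_t^{i,N})^\top$. For a large constant $C$, the matrices

$$
\psi(X_t^i)\psi(X_t^i)^\top1\{|X_t^i|\le C\sqrt{\log N}\}
$$

have mean at least $I/2$ and norm at most $C\ell^2\log N$. By Lemma 10, $Z^\top Z\succeq I/4$ except with probability $Ke^{-c\log^2N}\le C/N$. By (3), the squared Frobenius norm of $\widetilde Z-Z$ has mean at most $C\ell^2/N$. So the event $\mathcal C=\{\widetilde Z^\top\widetilde Z\succeq I/16\}$ satisfies $\mathsf P(\mathcal C^c)\le C\ell^2/N$.

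Let $h=\beta^\top\psi$ be the projection of $w$ onto $H_K$. Since $|\beta|\le1$, the function $h$ is $C\ell$-Lipschitz, and

$$
y_i:=f(X_T^{i,N})-h(X_t^{i,N})=\varepsilon_i+(w-h)(X_t^i)+O(\ell\Delta_i).
$$

Let $\Pi$ be the projection onto the range of $\widetilde Z$. On $\mathcal C$ we have $\|\widetilde w_N-h\|^2\le16|\Pi y|^2/N$. By (15) and (3),

$$
\mathsf E|\Pi y|^2\le C(K+N\delta^2+\ell^2).
$$

Truncation does not increase the distance to $w$, and the loss on $\mathcal C^c$ is at most $4$. This proves (i).

**Part (ii).** Let $n=N^{1/(2\alpha+d)}$. For $z\in\mathbb Z^d$ with $|z|_\infty\le\log N$, divide $z+[0,1)^d$ into cubes of side $1/\lceil n(1+|z|)^{-2}\rceil$. This produces at most $Cn^d$ cells $Q$, each of side at least $1/(2n)$. The complement of their union has $\mu_t$-mass at most $C/N$. Let $Q^+$ be the $1/(2n)$-neighbourhood of $Q$ in the maximum norm. Each point lies in at most $C$ of the sets $Q^+$.

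Let $x_Q$ be the centre of $Q$. Let $\mathcal P_Q$ be the convex set of polynomials of degree less than $\alpha$ whose coefficients in powers of $x-x_Q$ lie in $[-A,A]$. It contains the Taylor polynomial $q_Q$ of $w$, and

$$
|w(x)-q_Q(x)|\le Cn^{-\alpha}(1+|x|)^{2\alpha},\qquad x\in Q^+.
$$

Let $\widehat q_Q$ be a least-squares fit over $\mathcal P_Q$ to the particles with indices in $I_Q=\{i:X_t^{i,N}\in Q^+\}$. Define $\widehat w=\widehat q_Q$ on $Q$, and $\widehat w=0$ outside the cells. Then $|\widehat w|\le C$.

Put $u_Q=\widehat q_Q-q_Q$. For $i\in I_Q$,

$$
y_{Q,i}:=f(X_T^{i,N})-q_Q(X_t^{i,N})=\varepsilon_i+O\big(\Delta_i+n^{-\alpha}(1+|X_t^{i,N}|)^{2\alpha}\big).
$$

Optimality over a convex set gives $\sum_{i\in I_Q}u_Q(X_t^{i,N})^2\le\sum_{i\in I_Q}u_Q(X_t^{i,N})\,y_{Q,i}$. So the left side is at most $|\Pi_Qy_Q|^2$, where $\Pi_Q$ projects onto the vectors of values of polynomials of degree less than $\alpha$ at these particles. By (15), (3) and the bounded overlap,

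$$
\mathsf E\sum_Q\sum_{i\in I_Q}u_Q(X_t^{i,N})^2\le C(n^d+1+Nn^{-2\alpha})\le Cn^d.
$$

Since $n\le N^{1/3}$, (3) with $q=12$ shows that the event $\mathcal C'=\{\max_i\Delta_i\le1/(2n)\}$ has probability at least $1-C/N$. On this event, $X_t^i\in Q$ implies $i\in I_Q$. As $u_Q$ is $C$-Lipschitz on $Q^+$,

$$
\mathsf E\Big[1_{\mathcal C'}\sum_Q\sum_{i:X_t^i\in Q}u_Q(X_t^i)^2\Big]\le Cn^d.\tag{16}
$$

It remains to pass to $\mu_t$. Let $\phi$ be the vector of monomials in $x-x_Q$ of degree less than $\alpha$, multiplied by $1_Q$. Put $\Sigma=\int\phi\phi^\top d\mu_t$, and let $\widehat\Sigma$ be its empirical version based on the $X_t^i$. For $0<v\le C$, apply Lemma 10 to

$$
(\Sigma+vI)^{-1/2}\big(\phi(X_t^i)\phi(X_t^i)^\top+vI\big)(\Sigma+vI)^{-1/2}.
$$

These matrices have mean $I$ and norm at most $C/v$. We obtain $\mathsf P(\lambda_{\max}(\Sigma-2\widehat\Sigma)>v)\le Ce^{-cNv}$, and hence $\mathsf E\lambda_{\max}(\Sigma-2\widehat\Sigma)_+\le C/N$. The coefficients of $u_Q$ are bounded, so

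$$
\int_Qu_Q^2\,d\mu_t\le\frac2N\sum_{i:X_t^i\in Q}u_Q(X_t^i)^2+C\lambda_{\max}(\Sigma-2\widehat\Sigma)_+.
$$

Sum over $Q$ and use (16). Adding the Taylor remainder, the contribution of the complement of $\mathcal C'$, and the mass outside the cells, we obtain a risk of at most $C(n^d/N+n^{-2\alpha})$. This proves (ii). ∎

### 5.3 Proof of Theorem 5(i)

We combine Proposition 7 with the leave-one-out method that [9, 13] use for independent samples. Take the Lipschitz version of $w$. The risk equals

$$
\mathsf E_{\mathsf P}\big(T_1\widetilde w_N(Y_t^0)-w(Y_t^0)\big)^2.
$$

Fix $h\in H_K$ with $\|h-w\|<\infty$, and put $g_i=(w-h)(Y_t^i)$ for $0\le i\le N$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the vectors of values of functions in $H_K$ at $Y_t^0,\dots,Y_t^N$. For $j\ge1$ write

$$
f(Y_T^j)=w(Y_t^j)+\varepsilon_j+\varepsilon_j',
$$

with $\varepsilon_j$ as in Section 5.2. Then $|\varepsilon_j'|\le C\Delta_j$, so $\sum_j(\varepsilon_j')^2\le C\Gamma$ on $B$.

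The function $\widetilde w_N$ remains a least-squares solution if the point $Y_t^0$ is added with response $\widetilde w_N(Y_t^0)$. Therefore

$$
(1-\Pi_{00})\,\widetilde w_N(Y_t^0)=\sum_{j\ge1}\Pi_{0j}f(Y_T^j).
$$

Also $(1-\Pi_{00})h(Y_t^0)=\sum_{j\ge1}\Pi_{0j}h(Y_t^j)$. These two identities give

$$
(1-\Pi_{00})(\widetilde w_N-w)(Y_t^0)=(\Pi g)_0-g_0+\sum_{j\ge1}\Pi_{0j}(\varepsilon_j+\varepsilon_j').\tag{17}
$$

Define

$$
U_i=1_B\min\{1,\ \Gamma\Pi_{ii}+(\Pi g)_i^2+g_i^2\},\qquad U_i'=1_B\min\{N+1,\ \Gamma K/N+2g_i^2\}.
$$

When $\Pi_{00}\le1/2$, use (17) and $\sum_j\Pi_{0j}^2=\Pi_{00}$. In all cases the loss is at most $4$. It follows that on $B$ the loss is at most

$$
CU_0+C\Big(\sum_{j\ge1}\Pi_{0j}\varepsilon_j\Big)^2.
$$

Conditioning on $\mathcal F_t$ and $Y^0$ shows that the last square has mean at most $\mathsf E_{\mathsf P}\Pi_{00}\le\mathsf E_{\mathsf P}U_0+\mathsf P(B^c)$. Hence

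$$
\mathsf E\|T_1\widetilde w_N-w\|^2\le C\,\mathsf E_{\mathsf P}U_0+CN^{-4}.\tag{18}
$$

Choose a constant $\gamma\in(0,1]$ so small that $e^{\gamma\Gamma}\le N$ on $B$ and that Proposition 7(b) holds with $c=3\gamma$. Let $\lambda$ be as in Proposition 7(c). If $\lambda<1$, then $N\sigma^2$ is bounded, and (8) holds for large $C$ because the risk is at most $4$. So assume $\lambda\ge1$.

Since $\operatorname{tr}\Pi\le K$ and $|\Pi g|\le|g|$, we have $\sum_iU_i\le\sum_iU_i'$. The measure $\mathsf Q$ is exchangeable and $\Gamma,B$ are symmetric, so

$$
\mathsf E_{\mathsf Q}[e^{\gamma\Gamma}U_0]\le\mathsf E_{\mathsf Q}[e^{\gamma\Gamma}U_0'].
$$

Apply (10) to $U_0$, then this inequality, and then the reverse form of (10) to $e^{\gamma\Gamma}U_0'\le N(N+1)$. This gives

$$
\mathsf E_{\mathsf P}U_0\le N^{8/\lambda}\Big(\mathsf E_{\mathsf P}[e^{2\gamma\Gamma}U_0']+CN^{-2}\Big)\le CN^{8/\lambda}\Big(\frac KN+\|w-h\|^2\Big).
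$$

The last step uses Proposition 7(b) and the fact that $g_0$ depends only on $Y^0$. Finally, $8/\lambda\le C/(1+N\sigma^2)$. Inserting the result in (18) and taking the infimum over $h$ proves (8). ∎

### 5.4 Proof of Theorem 5(ii)

**The models.** Take $r=1/\lceil N^{1/d}\rceil$, so that $J\ge N$. Let $\Phi$ be the standard normal distribution function, and define $\kappa$ by

$$
r^2\Phi(-\kappa)=\frac1{8N}.
$$

Since $d\ge3$, for large $N$ we have $\kappa>0$ and $\kappa^2\asymp\log N$. For a small constant $c_0\in(0,1)$ put

$$
\bar\sigma=\sigma\sqrt t,\qquad\lambda=\frac{c_0\kappa}{1+N\sigma^2},\qquad m(s)=\frac12\int_0^se^{-\sigma^2v/2}\,dv,\qquad\gamma=\frac{\lambda\bar\sigma}{m(t)}.
$$

The numbers $\sigma\sqrt{\log N}$, $\kappa\bar\sigma$ and $\gamma$ are all $O(N^{-1/2}\log N)=o(r)$. Define $f=rg_\omega$ and

$$
\mu_0=\frac1{2J}\sum_{j=1}^J\delta_{z_j+\omega_j\kappa\bar\sigma\mathrm e_1}+\frac{1+\theta\gamma}4\,\delta_{\frac\pi2\mathrm e_2}+\frac{1-\theta\gamma}4\,\delta_{-\frac\pi2\mathrm e_2}.
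$$

Then (A1) holds. The second coordinate has no drift, and $\mathsf E\sin\xi_2=\theta\gamma/2$ by symmetry of the grid. The solution of (1) is therefore

$$
X_s=\xi+\sigma W_s+\theta\gamma\,m(s)\,\mathrm e_1.
$$

In particular, the $j$-th component of $\mu_t$ is

$$
\frac1{2J}\,\mathcal N\big(z_j+(\omega_j\kappa+\theta\lambda)\bar\sigma\,\mathrm e_1,\ \bar\sigma^2I\big).\tag{19}
$$

For large $N$, Gaussian tail bounds show that the normal law in (19) gives mass at least $1-N^{-2}$ to $E_j$, and that $|w-r\omega_j|\le N^{-2}$ on $E_j$. Likewise, up to mass $N^{-2}$, the other two components lie within distance $1/2$ of $\pm\frac\pi2\mathrm e_2$, where $|w|\le N^{-2}$.

**The space.** Let $H_2$ be spanned by

$$
\psi_\vartheta(x)=\sum_j1_{E_j}(x)\operatorname{sgn}(x_1-z_{j,1}-\vartheta\lambda\bar\sigma),\qquad\vartheta=\pm1.
$$

Under the normal law in (19), the sign in the $j$-th term of $\psi_\theta$ differs from $\omega_j$ with probability $\Phi(-\kappa)$. Hence

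$$
\delta^2\le\|r\psi_\theta-w\|^2\le2r^2\Phi(-\kappa)+CN^{-2}\le1/N.
$$

**Separation.** Fix $j$ and all $\omega_k$ with $k\ne j$. Consider the two models with $(\omega_j,\theta)=(-1,1)$ and $(1,-1)$. Their normal laws in (19) have centres $z_j\mp(\kappa-\lambda)\bar\sigma\mathrm e_1$. The minimum of these two laws gives $E_j$ mass at least

$$
2\Phi(\lambda-\kappa)-N^{-2}\ge\Phi(\lambda-\kappa).
$$

On $E_j$, the two functions $w$ differ by at least $r$.

**Affinity.** Label each particle by the index of its initial atom. The joint law $\mathsf P_\theta$ of the labels and the Brownian motions depends only on $\theta$. The displacements

$$
X_s^{i,N}-\xi^i=\sigma W_s^i+\frac1N\sum_{k=1}^N\int_0^s\sin(\xi_2^k+\sigma W_{v,2}^k)\,dv\ \mathrm e_1
$$

are functions of these variables alone. By Hoeffding's inequality and Gaussian tail bounds, all displacements at time $T$ have length at most $r/4$, except with probability $N^{-2}$.

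Suppose that they do, and that no particle has label $j$. Then no particle ends in the $j$-th cube. So the paths and the values $f(X_T^{i,N})$ are the same functions of the labels and Brownian motions in both models.

The event that label $j$ is absent has the same probability $(1-\frac1{2J})^N\ge\frac12$ under $\mathsf P_1$ and $\mathsf P_{-1}$. Conditionally on it, the labels are still independent, and the relative entropy of the two laws is at most $CN\gamma^2\le CN\sigma^2\lambda^2$. Two laws with relative entropy $k$ have affinity at least $e^{-k}/2$ [16, Lemma 2.6]. The laws of the data therefore have affinity at least

$$
\tfrac14e^{-CN\sigma^2\lambda^2}-N^{-2}\ge\tfrac18e^{-CN\sigma^2\lambda^2},
$$

because $CN\sigma^2\lambda^2\le Cc_0^2\kappa^2\le\log N$ for small $c_0$.

**Conclusion.** A shift in the Gaussian integral gives $\Phi(\lambda-\kappa)\ge e^{\kappa\lambda-\lambda^2/2}\Phi(-\kappa)$. By Lemma 8, the largest risk is at least

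$$
c\,r^2\Phi(\lambda-\kappa)\,e^{-CN\sigma^2\lambda^2}\ \ge\ \frac cN\exp\big(\kappa\lambda-C(1+N\sigma^2)\lambda^2\big)=\frac cN\exp\Big(\frac{(c_0-Cc_0^2)\kappa^2}{1+N\sigma^2}\Big).
$$

Taking $c_0$ small and using $\kappa^2\ge c\log N$ proves (9). ∎

## 6 Appendix

The first lemma is a variant of Assouad's lemma (see [16]) in which the norm depends on the model.

**Lemma 8.** *Let models be indexed by $(\omega,\theta)\in\{\pm1\}^J\times\{\pm1\}$, and let $E_1,\dots,E_J$ be disjoint Borel sets. Call two models a $j$-pair if they have $(\omega_j,\theta)=(-1,1)$ and $(1,-1)$ and agree in all other coordinates. Suppose that, for every $j$ and every $j$-pair,*

- *the laws of the data have affinity at least $\pi_0$;*
- *both measures $\mu_t$ dominate a measure $\nu$ on $E_j$ of mass at least $m_0/J$, and the two functions $w$ differ by at least $\rho_0$, $\nu$-almost everywhere.*

*Then every estimator has risk at least $\pi_0m_0\rho_0^2/8$ in one of the models.*

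*Proof.* For a $j$-pair with targets $w,w'$ and any function $\widehat w$,

$$
\int(\widehat w-w)^2d\nu+\int(\widehat w-w')^2d\nu\ge\frac{m_0\rho_0^2}{2J}.
$$

Integrate against the minimum of the two laws of the data. The two risks restricted to $E_j$ then sum to at least $\pi_0m_0\rho_0^2/(2J)$. There are $2^{J-1}$ disjoint $j$-pairs among the $2^{J+1}$ models. Averaging over the models and summing over $j$ gives the claim. ∎

**Lemma 9.** *Let $P_v^y$ be the law at time $v$ of the solution of (12) started at $y$. For $y,y'\in[-\frac12,\frac12]$, the relative entropy of $P_v^y$ with respect to $P_v^{y'}$ is at most $v(1+1/v)^2|y-y'|^2$.*

*Proof.* By Itô's formula, $U=\operatorname{artanh}Y$ solves $dU=\tanh(U)\,ds+dW$. Put $\kappa=\operatorname{artanh}y'-\operatorname{artanh}y$, so that $|\kappa|\le\frac43|y-y'|$. The process $U_s+(1-s/v)\kappa$ starts at $\operatorname{artanh}y'$ and equals $U_v$ at time $v$. It solves the same equation with an additional drift bounded by $(1+1/v)|\kappa|$. By Girsanov's theorem, the relative entropy is at most $\frac v2(1+1/v)^2\kappa^2$. ∎

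**Lemma 10.** *Let $G_1,\dots,G_N$ be i.i.d. positive semidefinite $K\times K$ matrices with operator norm at most $M$ and $\mathsf EG_1\succeq mI$, where $m>0$. Then*

$$
\mathsf P\Big(\lambda_{\min}\Big(\frac1N\sum_iG_i\Big)\le\frac m2\Big)\le Ke^{-Nm/(8M)}.
$$

*Proof.* This is the matrix Chernoff inequality [15, Theorem 1.1]. ∎

## References

[1] C. Amorino, Y. Odeh and R. Shevchenko. Nonparametric estimation of interaction potentials in fractional particle systems and the impact of the initial distribution. arXiv:2612.50948.

[2] F. Antonelli and A. Kohatsu-Higa. Rate of convergence of a particle method to the solution of the McKean–Vlasov equation. *Ann. Appl. Probab.* 12 (2002).

[3] D. Belomestny, M. Podolskij and S.-Y. Zhou. On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419.

[4] D. Belomestny and J. Schoenmakers. Regression on particle systems connected to mean-field SDEs with applications. WIAS Preprint 2464 (2017).

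[5] D. Belomestny and J. Schoenmakers. Optimal stopping of McKean–Vlasov diffusions via regression on particle systems. *SIAM J. Control Optim.* 58 (2020). Numbering as in arXiv:1806.09483.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[7] P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[8] L. Della Maestra and M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* 182 (2022).

[9] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64 (2002).

[10] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

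[12] D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Commun. Probab.* 23 (2018).

[13] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.

[14] A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer, 1991.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
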